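# Approximate Circuit Evaluation is P-Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper shows that a sequential computation remains hard to parallelize when many of its steps may be executed wrongly. Consider an acyclic Boolean circuit with $n$ gates, each computing a function of polylogarithmic circuit size. A random assignment of values to the gates is consistent with half of them. We prove that reaching a fraction $1/2+1/\log n$ is P-hard under randomized NC reductions. This is a PCP theorem for P with polylogarithmic locality. For gates of fan-in two, hardness holds when a $1/\mathrm{polylog}\,n$ fraction of the gates may be violated. It follows that, unless $\mathrm P\subseteq\mathrm{RNC}$, no fast parallel algorithm can follow the classical stack algorithm for job interval scheduling, even with such a fraction of exceptions.

## Categories and Subject Descriptors

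F.1.3 [Complexity Measures and Classes]: Reducibility and completeness; F.1.2 [Modes of Computation]: Parallelism and concurrency

## General Terms

Algorithms, Theory

## Keywords

P-Completeness, PCP, Fault Tolerance, Primal-Dual, Scheduling

## 1. INTRODUCTION

We ask whether a sequential algorithm can be parallelized if we only insist that a good part of its steps be carried out correctly. We prove that in general it cannot, unless every problem in P has a fast randomized parallel algorithm. We know of no earlier P-hardness result that survives errors at the rates considered here.

The question comes from the work of Panconesi and Sozio [1], who proposed deriving distributed algorithms systematically from sequential primal-dual ones. Their starting point is the scheduling algorithm of Bar-Noy et al. [2], which pushes job instances on a stack in order of end time. To make the stack shallow, they leave dual constraints partly unsatisfied and they replace the order by one based on lengths. The guarantee drops from $1/2$ to $1/(20+\epsilon)$. Chakaravarthy, Roy and Sabharwal [3] raised it to $1/(4+\epsilon)$, and designed another order for tree networks. A general method would keep whatever order the sequential algorithm uses, and would pay for parallelism with a few wrong decisions.

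The problem can be described informally as follows (see § 2 for the definitions). A program is a list of $n$ steps, each computing a short word from a few earlier words. We must write down a word for every step. A step is *consistent* if its word is the one it would compute from the earlier words that we wrote. A single sequential pass makes every step consistent. How many steps can be made consistent in polylogarithmic parallel time?

There are grounds for optimism. Cutting an $\epsilon$ fraction of the wires reduces the depth of any circuit from $D$ to about $D^{1-\epsilon}$ [5]. With long messages, a network decomposition [6] makes an expected $1-\epsilon$ fraction of the steps consistent in $O(\epsilon^{-1}\log n)$ rounds. Classical P-completeness [4] says little, because one wrong gate can destroy a reduction. Repeating the circuit only protects against a polynomially small fraction of errors.

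Nevertheless, we prove that each of the following tasks is P-hard under randomized NC reductions. Here $c$ is an absolute constant.

- Making a $1/\log n$ fraction of the steps consistent, when each step is a circuit of size at most $\log^c n$.
- Making a $1/2+1/\log n$ fraction consistent, when in addition each step outputs a single bit. The constant $1/2$ is optimal, since a random assignment attains it in expectation.
- Making all but $n/\log^c n$ gates consistent in a NOR circuit of fan-in and fan-out two.
- Following the greedy algorithm for maximal independent set, in a given order, with at most $n/\log^c n$ exceptions, on graphs of degree three. The same holds for the algorithm of [2] with unit profits and at most two instances per job.

The last result carries over to the message-passing model of [1] with polylogarithmic messages, assuming that P does not have non-uniform circuits of polylogarithmic depth. We also obtain an unconditional result. Every circuit of size $s$ can be compiled into a polynomially larger one that, given a correctly encoded input, tolerates adversarial faults in any $1/\mathrm{polylog}\,s$ fraction of its gates.

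The results have two limits. For fan-in two we reach an inverse polylogarithmic error rate, and the case of a constant rate remains open. Also, the scheduling result concerns following the sequential order. It does not prevent a different algorithm from achieving the same approximation ratio.

The PCP theorem [9] does not give these results. It produces a robust system of constraints, whereas in a program every constraint must define a new variable from earlier ones. We could attach a circuit that computes the proof, but then a few faults in that circuit would ruin it. The proof has to be produced robustly as well as checked robustly.

**Related work:** Known P-hardness results for approximation, such as [7], concern the value of an optimum or of an exact execution; see [4]. For a random order, the greedy independent set can be computed in polylogarithmic time [8]. The PCP conjecture for PPAD [10], whose proof was recently announced [11], also allows a fraction of violated gates. Its circuits have cycles and cannot be evaluated by a sequential pass.

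Closest in spirit to this paper are the proofs of sequential work of Mahmoody, Moran and Vadhan [12]. They show that an almost consistent labelling of a depth-robust graph [13] takes many rounds when the labels come from a random oracle. We use the same kind of graph, with no oracle. Gál and Szegedy [14] study adversarial faults whose fraction is bounded on every level of a circuit, and Spielman [15] computes on polynomially encoded data under random faults. Our adversary may destroy long runs of levels entirely. Proofs that grow with a computation appear in [16].

We borrow the arithmetization of [17, 18] and the local list decoder of [19]. Our rule for agreeing on a point of the computation combines shifted thresholds, as in [24], with a common-prefix device similar to that of [23].

## 2. PRELIMINARIES

A *program* is a sequence of $n$ steps. Each step has $\lambda$ *slots*, each holding a word of $\omega$ bits, and a *rule*. The rule is a Boolean circuit of fan-in two with $\omega$ outputs. Its inputs are constants and fixed bits of the slots of earlier steps. The size of a rule includes its inputs and outputs.

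An *assignment* fills all slots. A step is *consistent* if one of its slots contains the output of its rule under the assignment. The case of interest is $\lambda=1$; more slots are needed only for Theorem 2(b). A program is *Boolean* if $\lambda=\omega=1$.

We reduce from the circuit value problem, which is P-complete [4]. A circuit $C$ has gates $1,\dots,s$, and gate $g$ has sources $a_g,b_g\in\{0,\dots,g-1\}$. Its values are
$$y_0=0,\qquad y_g=1-y_{a_g}y_{b_g},\qquad \mathrm{val}(C)=y_s .$$

Each of our reductions runs in randomized polylogarithmic time on polynomially many processors. With probability at least $0.99$, it produces an instance such that $\mathrm{val}(C)$ can be read in NC from *every* solution. This is what we mean by *P-hard*. An RNC algorithm for such a task gives $\mathrm P\subseteq\mathrm{RNC}$: amplify its success probability, apply it to every gate of $C$, and check the values obtained.

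Throughout, $\mathbb F$ is a field of prime order $q$, and degree means total degree. The *agreement* of two functions is the fraction of points on which they coincide. We use three published results.

**Fact 1 (Sudan [20]; see also [19])** *Let $0<\beta\le1$ and $q\ge16d/\beta^2$. At most $4/\beta$ polynomials of degree at most $d$ have agreement at least $\beta/2$ with a given $f:\mathbb F\to\mathbb F$. They can be listed in time polynomial in $q$.*

**Fact 2 (Rubinfeld and Sudan [21])** *Let $q>2d+2$ and $\rho_0=1/(4(d+2)^2)$. For $f:\mathbb F^M\to\mathbb F$, consider the equation*
$$\sum_{i=0}^{d+1}(-1)^i\binom{d+1}{i}f(x+iy)=0. \tag{1}$$
*Polynomials of degree at most $d$ satisfy it for all $x,y\in\mathbb F^M$. If $f$ violates it for a fraction $\rho\le\rho_0$ of the pairs $(x,y)$, then $f$ has agreement at least $1-2\rho$ with such a polynomial.*

**Fact 3 (Guruswami and Sudan [22], with the Johnson bound)** *For all $\omega$ and $\epsilon>0$ there is a binary code for $\omega$-bit words, of length $\mathrm{poly}(\omega/\epsilon)$, such that at most $1/\epsilon^2$ codewords have agreement at least $1/2+\epsilon$ with any given string. Encoding, and listing the corresponding words, take time $\mathrm{poly}(\omega/\epsilon)$.*

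## 3. ALGEBRAIC FORMULATION

Fix $s\ge2$, the number of slots $\lambda$, and $\delta$ such that $1/\delta\ge2$ is an integer. Set
$$\alpha=\frac\delta5,\qquad \beta=\frac{\alpha}{8\lambda},\qquad \ell=\lceil\log_2(s+1)\rceil,\qquad h=\frac\ell\beta,\qquad d=7h^2 .$$
Let $m$ be the least integer with $h^m>s$. Then $m\le\ell\le h$ and $h^m\le hs$. Let $q$ be the least prime that is at least $128(d+2)^4h$, so that Facts 1 and 2 apply. Since $q=h^{O(1)}$, we have
$$N:=q^{4m}\le (hs)^{O(1)}.$$

Let $H=\{0,\dots,h-1\}\subseteq\mathbb F$, and identify an integer below $h^m$ with its vector of base-$h$ digits in $H^m$. For $g\in H^m$, let $L_g$ be the polynomial, of degree less than $h$ in each of its $m$ variables, that equals 1 at $g$ and 0 on the rest of $H^m$. For $0\le j\le s$ with digits $j_1,\dots,j_m$, define
$$Y_j(z)=\sum_{g\le j}y_gL_g(z),\qquad I_j(z)=\sum_{i=1}^m j_iz_i,$$
$$E_j(z,u)=\sum_{g\le j}L_g(z)L_g(u),\qquad W(u,a,b)=\sum_{g=1}^sL_g(u)L_{a_g}(a)L_{b_g}(b).$$

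Thus $Y_j$ encodes the first $j$ values of the circuit, and $Y_0=0$. The polynomial $I_j$ encodes $j$, whose digits are its values at the unit vectors.

The value $E_j(z,u)$ can be computed from $j,z,u$ in time $\mathrm{poly}(h)$. Indeed, group the terms by the first digit in which $g$ differs from $j$; the sum over each group factors over the coordinates. A value of $W$ can be computed from $C$ in parallel time $\mathrm{poly}(h)$ with $s$ processors.

From now on all these are regarded as polynomials in the $4m$ variables $(z,u,a,b)$. For $x\in\mathbb F^m$, write $P[x]=P(x,0,0,0)$. Let $\Lambda=3m+1$, and define operators $O^j_1,\dots,O^j_\Lambda$ as follows. The first is
$$(O_1^jP)(z,u,a,b)=E_j(z,u)\,W(u,a,b)\,\bigl(1-P[a]P[b]\bigr).$$
For $1\le i\le3m$, the operator $O^j_{i+1}$ sums $P$ over all values in $H$ of variable number $m+i$. The composition $\Phi_j$ of the $\Lambda$ operators satisfies
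$$\Phi_jP=\sum_{g=1}^{j}\bigl(1-P[a_g]P[b_g]\bigr)L_g(z). \tag{2}$$

Notice that a value of $O_i^jP$ depends on at most $h$ values of $P$ and at most one value of $W$. The points at which they are taken do not depend on $j$.

**Lemma 1** *If $v\ge j-1$ then $\Phi_jY_v=Y_j$. Moreover, $Y_j$ is the only polynomial $P$ with $\Phi_jP=P$.*

**PROOF.** The first claim follows from (2), because the sources of a gate $g\le j$ are at most $j-1$. If $\Phi_jP=P$, then (2) gives $P[0]=0$ and $P[g]=1-P[a_g]P[b_g]$ for $1\le g\le j$. By induction $P[g]=y_g$ for all $g\le j$, and so $P=\Phi_jP=Y_j$. ∎

**Definition 1 (Trails and certificates)** Let $v\ge j-1$, and put $O^j_{\Lambda+i}=O^j_i$. The *trail* from $v$ to $j$ is the sequence
$$Q_0^{v,j}=Y_v,\qquad Q_i^{v,j}=O_i^jQ_{i-1}^{v,j}\quad(1\le i\le2\Lambda).$$
The *certificate* of $j$ consists of $I_j$ and $Q^{v,j}_\Lambda,\dots,Q^{v,j}_{2\Lambda}$.

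By Lemma 1 we have $Q^{v,j}_\Lambda=Q^{v,j}_{2\Lambda}=Y_j$, so the certificate does not depend on $v$. Every polynomial on a trail has degree at most $7mh\le d$. For an arbitrary $P$ of degree at most $d$, the degree of $O_i^jP$ is at most $3d$.

## 4. THE CONSTRUCTION

The program is divided into stages. A stage looks for certificates in some earlier stages, selects an advanced one, and extends the computation by one gate. There are two problems to solve.

The first is that an assignment may corrupt any long stretch of stages. A stage therefore cannot be tied to a particular gate of $C$; it must continue from whatever progress it finds. We connect the stages so that the surviving ones, whichever they are, almost all lie on one path.

The second problem is harder. A stage consists of many steps, and each sees only a small sample of the earlier data. Suppose that one certificate is clearly present, while a more advanced one is barely recognizable. Some steps will select the first and some the second. With many borderline certificates, the stage writes a mixture from which nothing can be decoded.

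Trying several recognition thresholds side by side is not enough. Each threshold needs its own storage, which can later hold further borderline certificates. We let each step round its choice to a number whose binary expansion ends in many zeros. Then at most $2\ell$ thresholds can be spoiled, however many certificates are borderline.

**Definition 2 (Prefixes and rounding)** The *prefixes* of $j$ are the numbers $\lfloor j\rfloor_b=2^b\lfloor j/2^b\rfloor$ for $0\le b\le\ell$. The *height* of $j\ge1$ is the exponent of the largest power of two dividing it, and the height of 0 is $\ell$. For integers $0\le x\le y\le s$, $\mathrm{round}(x,y)$ is the integer of largest height in $[x,y]$.

This integer is unique, because between two integers of equal height lies one of larger height.

**Stages.** Let $T=2^\tau$ be the least power of two that is at least $s/\alpha$, and let $\mu=\alpha/\tau$. The stages are $0,\dots,T-1$. For every dyadic interval of stages of length at least two, each stage in its right half chooses $\lceil(\tau+10)/\mu^2\rceil$ *predecessors* in its left half, uniformly and independently. A stage has $\mathrm{poly}(h)$ predecessors in total.

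**Blocks and tables.** A stage is a sequence of $\Gamma=(2\Lambda+1)/\alpha$ *blocks*. A block has one step for each position $p\in\mathbb F^{4m}$. Hence $n=T\Gamma N$.

Let $R=2\ell+1$. A word consists of an *answer bit*, followed by *registers* indexed by $(r,b,i)$, where
$$1\le r\le R,\qquad 0\le b\le\ell,\qquad i\in\{*,0,1,\dots,2\Lambda\}.$$
Each register holds a binary number that is read modulo $q$. If we fix a block, a slot and a register and let the position vary, we obtain a function $\mathbb F^{4m}\to\mathbb F$. We call it a *table*.

The *external* tables of a stage are the tables of its predecessors. The tables *visible* to a block are the external tables of its stage, together with the tables of the earlier blocks of that stage. There are $\mathrm{poly}(h)$ of them.

**Definition 3 (Strength and progress)** Fix an assignment and a stage. The *strength* of a polynomial is its largest agreement with an external table, or 0 if there is no such table. For $1\le j\le s$, let $\sigma(j)$ be the least strength of a polynomial in the certificates of the nonzero prefixes of $j$. Put $\sigma(0)=1$, and let
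$$J(\theta)=\max\{j:\sigma(j)\ge\theta\}.$$
The *progress* of the stage is $J(4\beta)$.

A step will compute estimates $\hat\sigma$, and $\hat J$ is defined from them in the same way. The thresholds and the accuracy of the estimates are
$$\theta_r=\beta\Bigl(1+\frac r{R+1}\Bigr),\qquad \gamma=\frac{\beta}{3(R+1)} .$$
The $R$ windows $[\theta_r-\gamma,\theta_r+\gamma]$ are disjoint and lie inside $(\beta,2\beta)$.

---

**Algorithm 1** The rule of the step at position $p$

1. Build a list $\mathcal L$ of polynomials of degree at most $d$. It contains 0 and every such polynomial that has agreement at least $\beta$ with a visible table.
2. Estimate the strength of each member of $\mathcal L$ to within $\gamma$.
3. For each $1\le j\le s$ such that $\mathcal L$ contains the certificates of all nonzero prefixes of $j$, let $\hat\sigma(j)$ be the least estimated strength in these certificates. Put $\hat\sigma(0)=1$, and $\hat\sigma(j)=0$ for all other $j$.
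4. For each $r$, let $v_r=\mathrm{round}\bigl(\hat J(\theta_r+\beta),\hat J(\theta_r)\bigr)$.
5. For each $r$ and $b$, with $v=v_r$ and $j=\lfloor\min(v+1,s)\rfloor_b$:
   - output $I_j(p)$ in register $(r,b,*)$;
   - for $0\le i\le2\Lambda$, output $Q_i^{v,j}(p)$ in register $(r,b,i)$ if $Q^{v,j}_0,\dots,Q^{v,j}_{i-1}\in\mathcal L$, and output 0 there otherwise.
6. Output the answer bit $Y_s[s]$ if $\hat\sigma(s)\ge2\beta$, and 0 otherwise.

---

The polynomials of $\mathcal L$ are never written out. The rule only evaluates them at a few points, by the randomized procedure of Lemma 3 below. Its coins are tossed once, when the program is built, independently for each step.

Given an assignment, we call a step *sound* if lines 1 and 2 meet their specifications and all its evaluations and identity tests are correct. Soundness depends only on what the step reads, and not on what its own slots contain.

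## 5. ANALYSIS

We begin with an observation about rounding.

**Observation 1** *The number $\mathrm{round}(x,y)$ is a prefix of $y$. If one interval contains another and their rounded values have the same height, then these values are equal.*

For the first claim, let $v=\mathrm{round}(x,y)$ have height $b$. If $v=0$ then $v=\lfloor y\rfloor_\ell$. Otherwise $v+2^b$ has larger height than $v$, so $y<v+2^b$ and $v=\lfloor y\rfloor_b$. The second claim follows from uniqueness.

The next lemma is a version of the argument of Erdős, Graham and Szemerédi [13].

**Lemma 2** *With probability at least $0.999$, every set $G$ of stages contains a sequence of at least $|G|-\alpha T$ stages, each a predecessor of the next.*

**PROOF.** Consider a dyadic interval whose halves have $k$ stages each, and fix a set of at least $\mu k$ stages in each half. The probability that no edge joins the two sets is at most $e^{-(\tau+10)k}$. There are at most $4^k$ pairs of sets and fewer than $T$ intervals. So with probability at least $1-Te^{-(\tau+8)}\ge0.999$, all such pairs are joined.

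We now build the path bottom-up. Suppose we have a path inside $G$ in each half of an interval. If one of them has fewer than $\lceil\mu k\rceil$ stages, discard it. Otherwise, join one of the last $\lceil\mu k\rceil$ stages of the left path to one of the first $\lceil\mu k\rceil$ stages of the right path. In either case at most $2\mu k$ stages are lost. The loss is at most $\mu T$ on each of the $\tau$ levels, and $\tau\mu T=\alpha T$. ∎

**Lemma 3** *For every integer $k\ge1$, Algorithm 1 has a randomized implementation with the following properties. Once its coins are fixed, it is a circuit of size $\mathrm{poly}(h,k)$ that reads fixed entries of the visible tables, and it depends on $C$ only through values of $W$ at fixed points. For any fixed $C$ and visible tables, it is sound with probability at least $1-\mathrm{poly}(h,k)2^{-k}$.*

**PROOF.** *Candidates.* We follow [19]. For a visible table $X$, an anchor $w\in\mathbb F^{4m}$ and $e\in\mathbb F$, define a function $X_{w,e}$ as follows. On input $x$, use Fact 1 to list the univariate polynomials of degree at most $d$ that have agreement at least $\beta/2$ with $t\mapsto X(w+t(x-w))$. If exactly one of them has value $e$ at $t=0$, return its value at $t=1$. Otherwise return 0.

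Let $P$ have degree at most $d$ and agreement at least $\beta$ with $X$. We can generate a uniform pair $(w,x)$ by choosing a uniformly random parametrized line, and then taking its points at two distinct random parameters $t_0,t_1$. The list for $(w,x)$ is the list for this line, up to an affine change of parameter.

The points of the line are uniform and pairwise independent. By Chebyshev's inequality, the restriction of $P$ is missing from the list with probability at most $4/(\beta q)$. Each other member of the list coincides with it at $t_0$ with probability at most $d/q$. Therefore
$$\Pr_{w,x}\bigl[X_{w,P(w)}(x)\ne P(x)\bigr]\le\frac{4(d+1)}{\beta q}.$$
For at least half of the anchors $w$, the error probability over $x$ is at most twice this bound. For these anchors, $X_{w,P(w)}$ violates (1) with probability at most $8(d+2)^2/(\beta q)\le\rho_0/4$.

*The list.* Choose $k$ random anchors. For each visible $X$, each anchor $w$ and each $e$, estimate to within $\rho_0/4$ the probability that $X_{w,e}$ violates (1). Keep the function if the estimate is at most $\rho_0/2$.

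If the estimates are accurate, Fact 2 shows that each kept function has agreement at least $1-2\rho_0$ with a polynomial of degree at most $d$. This polynomial is unique by the Schwartz–Zippel lemma. These polynomials, together with 0, form $\mathcal L$; repetitions are harmless.

Distinct polynomials of degree at most $d$ have agreement at most $d/q$. By inclusion–exclusion, at most $4/\beta$ of them have agreement at least $\beta$ with one table. For each of these, all $k$ anchors are unsuitable with probability at most $2^{-k}$.

*Evaluation.* To evaluate a member of $\mathcal L$ at an arbitrary point $x$, choose $y$ at random and solve (1) for the term $i=0$, using the kept function for the other terms. The result is wrong with probability at most $2(d+1)\rho_0<1/4$. We take the majority of $O(k)$ trials.

*Strengths and identities.* Strengths are estimated on $O(k/\gamma^2)$ fresh random points. Identities of the form $P=P'$, $P=I_j$ or $P=O_i^jP'$, with $P,P'\in\mathcal L$, are tested on $k$ fresh random points. A false identity has degree at most $3d\le q/2$, so it passes with probability at most $2^{-k}$.

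In line 3 it suffices to consider the numbers $j$ whose digits are the values of a member of $\mathcal L$ at the first $m$ unit vectors. Every index used in lines 3 to 5 arises from these numbers, or from 0, by taking a prefix, possibly adding one, and taking a prefix again. So the identities that may be tested form a set of size $\mathrm{poly}(h,k)$ determined by $\mathcal L$, and a union bound applies to them.

*The remaining lines.* By Lemma 1, the certificate of $j$ is contained in $\mathcal L$ exactly when $I_j\in\mathcal L$ and there are $P_0,\dots,P_\Lambda\in\mathcal L$ with $P_i=O^j_iP_{i-1}$ and $P_\Lambda=P_0$. In that case $P_0=Y_j$. We check this by trying each $P_0$ and following the chain.

By Observation 1, $v_r$ is a prefix of $\hat J(\theta_r)$. Hence either $v_r=0$ or $Y_{v_r}$ has been identified in $\mathcal L$. In line 5 we follow the trail from $Y_{v_r}$ for as long as it stays in $\mathcal L$, and we compute $Q_i^{v,j}(p)$ from values of $Q^{v,j}_{i-1}$. In line 6, $Y_s$ has been identified whenever it is needed.

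*Fixed wiring.* Members of $\mathcal L$ are evaluated only at the following points: the unit vectors, $(s,0,0,0)$, the position $p$, the random points, and the points required to evaluate the operators at $p$ and at the random points. None of these depends on the tables or on $j$. The same is true of the points at which $W$ is needed. We run the evaluation procedure at all these points for every candidate $X_{w,e}$, whether it is kept or not. The entries read are then determined by the coins and $p$.

The rest of the computation takes time $\mathrm{poly}(h,k)$, and so has a circuit of that size. By Hoeffding's inequality, each estimate and each majority fails with probability at most $2^{-k}$. A union bound completes the proof. ∎

An assignment is chosen after the coins are known. The next lemma shows that this does not help it.

**Lemma 4** *There is $k=\mathrm{poly}(h)$ for which the following holds with probability at least $0.999$. For every circuit with $s$ gates and every assignment, each block has at most $\alpha N/2$ unsound steps.*

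**PROOF.** Fix the predecessors and a block. The number of choices for the circuit and the visible tables is at most $2^{\kappa N}$, where $\kappa=\mathrm{poly}(h)$ does not depend on $k$. By Lemma 3, we can choose $k=\mathrm{poly}(h)$ so that a step is unsound with probability at most $2^{-2(\kappa+2)/\alpha}$.

For a fixed choice of circuit and tables, the $N$ steps fail independently. So at least $\alpha N/2$ of them fail with probability at most $2^N2^{-(\kappa+2)N}$. Summing over all choices gives at most $2^{-N}$. Finally, the number of blocks is $T\Gamma\le18h^3s\le N$, and $N2^{-N}<0.001$. ∎

From now on we assume the conclusions of Lemmas 2 and 4, and we fix an arbitrary assignment.

**Lemma 5** *For every stage there is an index $r$ such that all sound steps of the stage, in all of its blocks, compute the same $v_r$. This value is at least the progress of the stage.*

**PROOF.** A sound step has $\hat\sigma(j)\le\sigma(j)+\gamma$ for all $j$. It also has $\hat\sigma(j)\ge\sigma(j)-\gamma$ whenever $\sigma(j)\ge\beta$. Hence, for $\beta\le\theta\le3\beta$,
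$$J(\theta+\gamma)\le\hat J(\theta)\le J(\theta-\gamma).$$
Let $j_0=J(2\beta)$, $\hat x=\hat J(\theta_r+\beta)$ and $\hat y=\hat J(\theta_r)$. Since $J$ is nonincreasing,
$$J(\theta_r+\beta+\gamma)\le\hat x\le J(\theta_r+\beta-\gamma)\le j_0\le J(\theta_r+\gamma)\le\hat y\le J(\theta_r-\gamma). \tag{3}$$

For $\theta\in[\beta,2\beta]$, consider the heights of
$$\mathrm{round}\bigl(J(\theta+\beta),j_0\bigr)\qquad\text{and}\qquad\mathrm{round}\bigl(j_0,J(\theta)\bigr).$$
Both are monotone functions of $\theta$ with values in $\{0,\dots,\ell\}$. So each is non-constant on at most $\ell$ of the disjoint windows $[\theta_r-\gamma,\theta_r+\gamma]$. There are $2\ell+1$ windows, and we choose $r$ such that both functions are constant on its window.

By (3) and Observation 1, $\mathrm{round}(\hat x,j_0)$ is the same for all sound steps, and so is $\mathrm{round}(j_0,\hat y)$. The value $v_r=\mathrm{round}(\hat x,\hat y)$ is whichever of these two has the larger height; if the heights are equal, the two coincide. Finally, $v_r\ge\hat x\ge J(4\beta)$. ∎

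Call a block *good* if at least $\alpha N$ of its steps are consistent. Call a stage *good* if at least $\alpha\Gamma=2\Lambda+1$ of its blocks are good.

**Lemma 6** *Let $t$ be a good stage with progress $\pi$. If $t$ is a predecessor of $t'$, then the progress of $t'$ is at least $\min(\pi+1,s)$.*

**PROOF.** Take $r$ and $v=v_r\ge\pi$ from Lemma 5. Fix $b$, and let $j=\lfloor\min(v+1,s)\rfloor_b$.

In a good block, at least $\alpha N/2$ steps are both sound and consistent. So there is a slot that holds the output of a sound rule at $\alpha N/(2\lambda)=4\beta N$ positions or more. In particular, a table of the block has agreement at least $4\beta$ with $I_j$.

We claim that, for $0\le i\le2\Lambda$, the $(i+1)$-th good block of $t$ has a table with agreement at least $4\beta$ with $Q_i^{v,j}$. By induction, each of $Q_0^{v,j},\dots,Q_{i-1}^{v,j}$ has such agreement with a table of an earlier block of $t$. These polynomials therefore belong to the list of every sound step of the present block. Every such step outputs $Q^{v,j}_i(p)$ in register $(r,b,i)$, and the claim follows.

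All tables of $t$ are external for $t'$. So, in $t'$, every polynomial in the certificate of $j$ has strength at least $4\beta$. This holds for every $b$, and therefore $\sigma(\min(v+1,s))\ge4\beta$ in $t'$. ∎

These lemmas give our main theorem.

**Theorem 1** *There is an absolute constant $c$ such that the following holds. Let $s\ge2$, $\lambda\ge1$ and $1/\delta\ge2$ be integers, and let $B=(\lambda\log_2 s/\delta)^c$. From a circuit $C$ with $s$ gates one can build, in randomized parallel time $B$ on $(s\lambda/\delta)^c$ processors, a program with $\lambda$ slots, rules of size at most $B$, and $s\le n\le(s\lambda/\delta)^c$ steps.*

*With probability at least $0.99$ the coins are such that, for every $C$ and every assignment, at most $\delta n$ steps are consistent and have a rule whose answer bit differs from $\mathrm{val}(C)$.*

**PROOF.** The bounds on size and time follow from Lemma 3, from $k=\mathrm{poly}(h)$, and from $s\le n\le N^2$. Building the program requires values of $W$, but no value of a gate of $C$.

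Apply Lemma 2 to the set of good stages. By Lemma 6, all stages of the resulting path except the first $s$ have progress $s$. In such a stage, every sound step has $\hat\sigma(s)\ge4\beta-\gamma\ge2\beta$, and its rule answers $Y_s[s]=\mathrm{val}(C)$.

A consistent step with a wrong answer must therefore be of one of four kinds.

- It lies in a stage that is not good. Such stages have at most $2\alpha n$ consistent steps in total.
- It lies in a good stage off the path. There are at most $\alpha n$ such steps.
- It lies in one of the first $s\le\alpha T$ stages of the path. There are at most $\alpha n$ such steps.
- It is unsound. There are at most $\alpha n/2$ such steps.

The total is less than $5\alpha n=\delta n$. ∎

## 6. CONSEQUENCES

In the proofs below we may assume that $s$ is larger than any fixed constant.

**Theorem 2** *There is a constant $c$ such that both of the following tasks are P-hard, under randomized reductions, for programs with $n$ steps and rules of size at most $\log^cn$.*

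*(a) Given a program with one slot, make at least $n/\log n$ steps consistent.*

*(b) Given a Boolean program, make at least $(1/2+1/\log n)\,n$ steps consistent.*

**PROOF.** Let $\epsilon=1/\lceil\log_2 s\rceil^2$. Both programs below have between $s$ and $s^{O(1)}$ steps, and rules of size $(\log s)^{O(1)}$. In particular, $1/\log n>2\epsilon$.

(a) Apply Theorem 1 with $\lambda=1$ and $\delta=\epsilon$. Given a solution, evaluate all rules in parallel. More than $2\delta n$ steps are consistent, so the majority of their answer bits is $\mathrm{val}(C)$.

(b) Apply Theorem 1 with $\lambda=1/\epsilon^2$ and $\delta=\epsilon/2$. Replace each step by a group of Boolean steps, one for each coordinate of the code of Fact 3.

The bits of a group determine the contents of the $\lambda$ slots of the old step: we list-decode them and pad the list with zero words. A Boolean step decodes in this way the groups that the old rule reads. It then applies the old rule, encodes the result, and outputs its own coordinate. Its size is $\mathrm{poly}(B/\epsilon)$.

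Suppose that at least a $1/2+2\epsilon$ fraction of the Boolean steps is consistent. By averaging, at least a $2\epsilon$ fraction of the groups have a consistent fraction of at least $1/2+\epsilon$. For each such group, the output of the old rule is in the decoded list, so the old step is consistent. Since $2\epsilon>2\delta$, we can finish as in (a). ∎

The next theorem needs no complexity assumption.

**Theorem 3** *There is a constant $c$ with the following property. For every Boolean circuit $C(x)$ of size $s\ge4$, there is a circuit of fan-in two and size at most $s^c$ whose input is an error-free Reed–Muller encoding of $x$. The encoding depends only on $s$ and $x$. For every $x$, if at most a $1/\log^cs$ fraction of the gates take arbitrary values, then at least $4/5$ of the outputs equal $C(x)$.*

**PROOF.** Put $C$ in the form of § 2, padded to a size $O(s)$ that depends only on $s$. Gate 1 has sources $(0,0)$ and hence value 1. Represent $x_i$ by gate $i+1$, with sources $(0,0)$ if $x_i=1$ and $(1,1)$ if $x_i=0$. Then
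$$W(u,a,b)=W_0(u,a,b)+X(u)\bigl(L_0(a)L_0(b)-L_1(a)L_1(b)\bigr),$$
where $W_0$ does not depend on $x$ and $X=\sum_ix_iL_{i+1}$. The table of $X$ is the encoding of $x$.

Apply Theorem 1 with $\lambda=1$ and $\delta=1/10$, and fix coins that work for all circuits. Let each rule compute the values of $W$ that it needs from entries of $X$. Wire the rules together, and take the answer bits as outputs.

The resulting circuit has $n(\log s)^{O(1)}$ gates. If at most $n/10$ of them are faulty, then at least $9n/10$ steps are consistent. Hence at least $4n/5$ answer bits are correct. ∎

We now return to greedy and stack algorithms. Let $S$ be an independent set in a graph whose vertices are ordered. Call a vertex an *exception* if it is not in $S$ and has no earlier neighbour in $S$. The greedy set is the only independent set without exceptions.

In the scheduling problem of [1], a job is a set of instances, and each instance is a time interval on a resource. Two instances conflict if they belong to the same job or overlap on a resource. With unit profits, the local-ratio form of the algorithm of [2] selects exactly the greedy set of the conflict graph, ordered by end time. Exceptions of a schedule are defined with respect to this order.

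**Theorem 4** *There is a constant $c$ such that the following tasks are P-hard under randomized reductions.*

*(a) Given a circuit of $n$ NOR gates with fan-in and fan-out at most two, find an assignment that violates at most $n/\log^cn$ gates.*

*(b) Given an ordered graph with $n$ vertices and maximum degree three, find an independent set with at most $n/\log^cn$ exceptions.*

*(c) Given $n$ instances of unit profit, with at most two per job and six per resource, find a feasible schedule with at most $n/\log^cn$ exceptions.*

**PROOF.** (a) Apply Theorem 1 with $\lambda=1$ and $\delta=1/10$, and let $n_0$ be the number of steps. The rules have at most $Bn_0$ inputs in total. So at most $n_0/10$ words are read by more than $10B$ inputs. Replace these words by zeros and delete their rules.

Write each remaining rule with $O(B)$ NOR gates of fan-in and fan-out at most two; a NOR gate without inputs is the constant 1. Deliver each output bit to its readers through a binary tree of negations whose leaves have even depth. The circuit has between $9n_0/10$ and $O(Bn_0)$ gates.

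An assignment to the gates defines an assignment to the program, by reading the output gates of the rules. A violated gate inside a rule spoils one step. A violated gate inside a tree spoils at most $10B$ steps. So, with at most $n_0/(100B)$ violations, at least $8n_0/10$ steps are consistent, and at least $7n_0/10$ answer bits equal $\mathrm{val}(C)$. Since $B=(\log s)^{O(1)}$, the claim follows.

(b) and (c). Number the gates of the circuit from (a) in topological order. Give gate $g$ its own resource, with the following instances, all shifted in time by $16g$.

| Instance | Interval | Intended value |
|---|---|---|
| $\mathrm{in}_1$ | $[0,3]$ | first input of $g$ |
| $\mathrm{in}_2$ | $[4,7]$ | second input of $g$ |
| $\mathrm{main}$ | $[2,9]$ | value of $g$ |
| $\mathrm{out}_1$ | $[8,11]$ | negated value of $g$ |
| $\mathrm{link}$ | $[10,13]$ | value of $g$ |
| $\mathrm{out}_2$ | $[12,15]$ | negated value of $g$ |

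An in-instance is omitted if the gate lacks that input. Each wire from $g'$ to $g$ becomes a job, made of one out-instance of $g'$ and one in-instance of $g$. Different wires use different instances. Every remaining instance is a job by itself.

The conflict graph has maximum degree three. The only earlier neighbour of an in-instance is the other instance of its job. The earlier neighbours of main are the in-instances. Each of the last three instances has one earlier neighbour, namely the instance above it in the table.

In a feasible schedule, an instance that is not an exception is scheduled exactly when none of its earlier neighbours is. Give gate $g$ the value 1 if its main instance is scheduled, and 0 otherwise. Then $g$ can be violated only if there is an exception among its own in-instances and main instance, or among the last three instances of one of its sources. Each exception therefore accounts for at most two violated gates. Both claims now follow from (a), with a larger $c$. ∎

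**Corollary 1** *Let $c$ be as in Theorem 4, and consider the message-passing model of [1] with one job per processor. Suppose that a randomized protocol solves task (c) with probability at least $2/3$, using polylogarithmically many rounds and messages of polylogarithmic length. Then, even if its local computation is unbounded, every problem in P has non-uniform fan-in-two circuits of polylogarithmic depth.*

**PROOF.** In our instances, each processor has a constant number of neighbours and an input of $O(\log n)$ bits. It therefore sees only polylogarithmically many bits during the protocol. Once its coins are fixed, each bit that it sends or outputs is a function of the bits it has seen. Any such function has a circuit of polylogarithmic depth.

The reduction, the protocol and the decoding together compute $\mathrm{val}(C)$ with probability at least $0.66$. Take the majority of $O(s\log s)$ independent runs. By a union bound, some fixed choice of all coins is correct for every circuit with $s$ gates. ∎

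The bound on message length is essential in Corollary 1. With long messages, one can compute the decomposition of [6], discard the jobs outside the clusters, and run the sequential algorithm inside each cluster. Only the discarded instances can then be exceptions.

## 7. REFERENCES

[1] A. Panconesi and M. Sozio. Fast distributed scheduling via primal-dual. *SPAA 2008*.

[2] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor and B. Schieber. A unified approach to approximating resource allocation and scheduling. *Journal of the ACM*, 48, 2001.

[3] V. T. Chakaravarthy, S. Roy and Y. Sabharwal. Distributed algorithms for scheduling on line and tree networks. *PODC 2012*; arXiv:1205.1924.

[4] R. Greenlaw, H. J. Hoover and W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.

[5] L. G. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS 1977*.

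[6] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13, 1993.

[7] R. Anderson and E. W. Mayr. A P-complete problem and approximations to it. Technical report, Stanford University, 1984.

[8] G. E. Blelloch, J. T. Fineman and J. Shun. Greedy sequential maximal independent set and matching are parallel on average. *SPAA 2012*.

[9] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45, 1998.

[10] Y. Babichenko, C. Papadimitriou and A. Rubinstein. Can almost everybody be almost happy? *ITCS 2016*.

[11] OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.

[12] M. Mahmoody, T. Moran and S. Vadhan. Publicly verifiable proofs of sequential work. *ITCS 2013*.

[13] P. Erdős, R. L. Graham and E. Szemerédi. On sparse graphs with dense long paths. *Computers and Mathematics with Applications*, 1, 1975.

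[14] A. Gál and M. Szegedy. Fault tolerant circuits and probabilistically checkable proofs. *Structure in Complexity Theory*, 1995.

[15] D. A. Spielman. Highly fault-tolerant parallel computation. *FOCS 1996*.

[16] M. Naor, O. Paneth and G. N. Rothblum. Incrementally verifiable computation via incremental PCPs. *TCC 2019*.

[17] C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39, 1992.

[18] S. Goldwasser, Y. T. Kalai and G. N. Rothblum. Delegating computation: interactive proofs for muggles. *Journal of the ACM*, 62, 2015.

[19] M. Sudan, L. Trevisan and S. Vadhan. Pseudorandom generators without the XOR lemma. *Journal of Computer and System Sciences*, 62, 2001.

[20] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 13, 1997.

[21] R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM Journal on Computing*, 25, 1996.

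[22] V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. *STOC 2000*.

[23] M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS 2015*.

[24] M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58, 1999.
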